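# Minimax rates for association structure learning with many categorical responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace decomposition of Zhao, Molstad and Rothman (2024) expresses association among categorical responses as sparsity of regression coefficients. Their multinomial error bound, however, contains the number of cells in the response table, which is exponential in the number of responses. We remove this factor, and we derive the required curvature from a bound on the conditional log odds. We then determine the minimax rate, up to one logarithmic factor, for every fixed interaction order $d\ge2$. With $q$ binary responses, $n$ observations and at most $s$ of $|\mathcal G|$ coefficients nonzero, the rate for squared error is $n^{-1}\min\{s^2,\ s\min(s,q)^{(d-1)/2},\ |\mathcal G|\}$. It is attained by a two-stage convex procedure, whereas the group lasso with its usual tuning can miss it by a polynomial factor. The main tool is a dimension-free variance inequality for log-linear models.

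## 1 Introduction

Suppose that $q$ categorical responses $Z=(Z_1,\dots,Z_q)$ are recorded together with predictors $x\in\mathbb R^p$. If $Z_l$ has $J_l\ge2$ categories, then $Z$ is a cell of the table $\mathbf J=[J_1]\times\dots\times[J_q]$. In the multinomial logistic model, the vector of cell probabilities is proportional to $e^{\theta x}$, where $\theta\in\mathbb R^{|\mathbf J|\times p}$.

Zhao, Molstad and Rothman (2024), henceforth ZMR, split $\theta$ into orthogonal main effects and interactions of order at most $d$, and fit it by the group lasso. Let $\theta^\dagger$ be the true parameter, with centered columns. Suppose that there are $|\mathcal G|$ groups of size at most $m$, and that at most $s$ are nonzero. Their main result, Theorem 2(ii), assumes restricted strong convexity, and their Lemma 3 gives a curvature of order $|\mathbf J|^{-1}$. Together these yield

$$
\frac{\|\widehat\theta-\theta^\dagger\|^2}{|\mathbf J|}\ \lesssim\ |\mathbf J|\,s\,\frac{m+\log|\mathcal G|}{n},\tag{1}
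$$

for $n$ at least of order $|\mathbf J|s(m+\log|\mathcal G|)$. The left side is the squared error per cell. Since $|\mathbf J|\ge2^q$, the bound requires exponentially many observations even for a very sparse model.

One might expect that the factor $|\mathbf J|$ on the right can simply be deleted. This is true when all cells have comparable probabilities. With many responses that is a severe restriction: it fails for independent binary responses with success probability $0.6$. We assume instead that the log odds of each response, given the predictors and the other responses, are bounded. Many undetectable interactions can then combine to imitate a large main effect, and the answer changes. Put

$$
N=\min(s,q),\qquad \mathcal R=\min\big\{s^2,\ sN^{(d-1)/2},\ |\mathcal G|\big\}.\tag{2}
$$

For the estimator of ZMR, we replace $|\mathbf J|s$ in (1) by $N^{2d-2}s$, under a weaker sample size condition (Theorem 2). For a two-stage estimator we replace it by $\mathcal R$ (Theorem 3). We show that no estimator can improve on this by more than a factor $\log|\mathcal G|$ (Theorem 4). Our results concern multinomial sampling. The order $d$ is fixed, while $q$, $p$, $s$ and, in the upper bounds, the $J_l$ may grow.

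We use the following notation. The Euclidean and Frobenius norms are both written $\|\cdot\|$, and $\operatorname{osc}f=\max f-\min f$. The letters $K$ and $c$ denote positive constants that may change between occurrences. They depend only on $d$ and on the constants $B,\alpha_1,\alpha_2,\xi$ introduced below.

## 2 Curvature under the subspace decomposition

### 2.1 Overview

Let $\mathcal K=\{k\subseteq[q]:1\le|k|\le d\}$ index the effects, where $d\le q$. The overall effect is not identifiable and is omitted. Let $O_l$ be a $J_l\times(J_l-1)$ matrix whose columns are orthonormal and sum to zero, and let $o_l(z_l)$ be its $z_l$th row, written as a column. Define

$$
\phi_k(z)=\bigotimes_{l\in k}\sqrt{J_l}\,o_l(z_l),\qquad \phi=(\phi_k)_{k\in\mathcal K},\qquad m_0=\max_{k\in\mathcal K}\prod_{l\in k}(J_l-1).
$$

The coordinates of $\phi$ are orthonormal under the uniform distribution on $\mathbf J$. Moreover, $\|\phi_k(z)\|^2\le m_0\le m$, and $\phi_k$ averages to zero over $z_l$ for each $l\in k$.

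For a block vector $a=(a_k)_{k\in\mathcal K}$, set

$$
f_a=\sum_k\langle a_k,\phi_k\rangle,\qquad \mu_a(z)\propto e^{f_a(z)},\qquad \Sigma_a=\operatorname{Cov}_{\mu_a}(\phi).
$$

The matrix $\Sigma_a$ is invertible because $\mu_a$ has full support. The regression model is $Z\mid x\sim\mu_{\gamma x}$, for a matrix $\gamma$ with row blocks $\gamma_k$.

The basis matrix $H$ of ZMR has rows $\phi(z)^\top/\sqrt{|\mathbf J|}$, so $\theta=\sqrt{|\mathbf J|}H\gamma$. Thus **the left side of (1) equals $\|\widehat\gamma-\gamma^\dagger\|^2$**.

### 2.2 A variance inequality

Call $b$ *$B$-regular* if $|f_b(z)-f_b(z')|\le B$ whenever $z$ and $z'$ differ in one coordinate. Regularity allows strong dependence, and it does not keep $\Sigma_b$ well conditioned.

**Example 1** (Interactions that imitate a main effect). Code binary responses as $\pm1$, and let $f_b=h\sum_{l<q}z_l$ for a fixed $h>0$. The function

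$$
f_a(z)=z_q\sum_{T\subseteq[q-1],\,|T|=d-1}\ \prod_{l\in T}(z_l-\tanh h)
$$

has variance of order $q^{d-1}$ under $\mu_b$. Its coefficient on $z_q$ also has magnitude of order $q^{d-1}$. Hence $\lambda_{\min}(\Sigma_b)\lesssim q^{1-d}$.

Although the variance does not control individual effects uniformly in $q$, it does control the sums

$$
D_Tf_a=\sum_{U\in\mathcal K:\,U\supseteq T}\langle a_U,\phi_U\rangle .
$$

**Theorem 1** (Variance inequality). *If $b$ is $B$-regular, then for every $a$,*

$$
\sum_{T\in\mathcal K}\mathbb E_{\mu_b}(D_Tf_a)^2\le K\operatorname{Var}_{\mu_b}(f_a),
$$

*where $K$ depends only on $d$ and $B$.*

### 2.3 Reparameterization by contrasts

Draw $Z\sim\mu_b$ and replace the coordinates in $k$ by independent uniform ones. Call the resulting law $\nu_k$. For $0\le r\le d-|k|$, define

$$
M_{k,U}=\mathbb E_{\nu_k}(\phi_k\phi_U^\top),\qquad A_{k,r}\,a=\sum_{U\supseteq k}\binom{|U\setminus k|}{r}M_{k,U}\,a_U .\tag{3}
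$$

**Lemma 1** (Contrasts). *Let $b$ be $B$-regular, and let $f_b$ depend only on a set $V$ of at most $dN$ responses. Then, with $K$ depending only on $d$ and $B$:*

1. *$\mathbb E_{\mu_b}(\phi_k\phi_k^\top)\preceq e^{dB}I$, $\|M_{k,U}\|_{\rm op}\le e^{dB}$ and $M_{k,k}=I$. Also $M_{k,U}=0$ unless $k\subseteq U\subseteq k\cup V$.*
2. *$a_k=\sum_r(-1)^rA_{k,r}a$.*
3. *$\sum_{k,r}N^{-r}\|A_{k,r}a\|^2+\sum_kN^{|k|-d}\|a_k\|^2\le K\,a^\top\Sigma_b\,a$.*

In particular, $\lambda_{\min}(\Sigma_b)\ge cN^{1-d}$, which matches Example 1. The contrast $A_{k,r}a$ becomes harder to estimate as $r$ grows, but it involves only effects of order at least $|k|+r$. Those effects are the easiest to estimate, and the second stage below exploits this.

## 3 Penalized estimation in two stages

### 3.1 Penalized maximum likelihood

Partition $x$ into blocks $x_{(1)},\dots,x_{(t)}$, and partition each $\gamma_k$ into matching blocks $\gamma_{k,j}$. Let $\mathcal G=\mathcal K\times[t]$ and $\Omega(\gamma)=\sum_{k,j}\|\gamma_{k,j}\|$. The cases $t=1$ and $t=p$ are the global and local association learning of ZMR. Up to rescaling of $\lambda$, their estimator with unit weights is

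$$
\widehat\gamma\in\arg\min_\gamma\{\mathcal L_n(\gamma)+\lambda\Omega(\gamma)\},\qquad \mathcal L_n(\gamma)=-\frac1n\sum_{i=1}^n\log\mu_{\gamma x_i}(Z_i).\tag{4}
$$

### 3.2 Refitting with working responses

Now suppose that $2n$ observations are available. Compute (4) from one half. Keep its $s$ groups of largest norm, set the others to zero, and call the result $\widetilde\gamma$. Label the other half $i=1,\dots,n$, and form

$$
Y_i=\widetilde\gamma x_i+\Sigma_{\widetilde\gamma x_i}^{-1}\{\phi(Z_i)-\mathbb E_{\mu_{\widetilde\gamma x_i}}\phi\}.
$$

Let $M^i_{k,U}$ and $A^i_{k,r}$ denote (3) at $b=\widetilde\gamma x_i$. We use one fit for each term of (2).

**Top-down fit.** In decreasing order of $|k|$, let $\check\gamma_k$ minimize

$$
\frac1{2n}\sum_i\Big\|Y_{i,k}+\sum_{U\supsetneq k}M^i_{k,U}(Y_{i,U}-\check\gamma_Ux_i)-\gamma_kx_i\Big\|^2+\lambda\Omega(\gamma_k).\tag{5}
$$

**Weighted fit.** Put $w_k=N^{(|k|-1)/2}$ and $\tau=N^{(d-1)/2}$. Define symmetric matrices $G_i$ by

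$$
a^\top G_ia=\sum_{k,r}\|A^i_{k,r}a\|^2+\frac1\tau\sum_kw_k^2\|a_k\|^2 .
$$

Let $\check\gamma$ minimize

$$
\frac1{2n}\sum_i(Y_i-\gamma x_i)^\top G_i(Y_i-\gamma x_i)+\lambda\sum_kw_k\Omega(\gamma_k).\tag{6}
$$

**Separate fit.** For each $k$, let $\check\gamma_k$ minimize

$$
\frac1{2n}\sum_i\|Y_{i,k}-\gamma_kx_i\|^2+\lambda N^{(d-|k|)/2}\Omega(\gamma_k).\tag{7}
$$

## 4 Relation to existing work

### 4.1 Regression with several categorical responses

The closest result is Theorem 2 of ZMR, whose method extends that of Molstad and Rothman (2023). Nardi and Rinaldo (2012) study the log-linear group lasso without predictors. Cheng et al. (2014) treat Ising models with covariates under eigenvalue and incoherence assumptions. Roach et al. (2025) prove asymptotic normality in covariate-dependent log-linear models.

Kim et al. (2026) consider pairwise models with $D$ parameters. They obtain squared error $O_p(D/n)$ when $D^4/n\to0$ and the expected Hessian has eigenvalues bounded away from zero. Example 1 shows why such eigenvalue assumptions are restrictive when $q$ grows.

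### 4.2 Learning Markov random fields

Without predictors, Klivans and Meka (2017) and Vuffray, Misra and Lokhov (2020) recover maximal interactions from a number of samples logarithmic in $q$. They assume an $\ell_1$ bound on the coefficients that involve each response. Regularity is weaker, and corresponds to condition (C2) of the latter paper. The algorithm in that paper also works downward from the highest order, as (5) does.

Our loss includes all lower-order effects. Gaitonde and Mossel (2024) point out a polynomial deterioration in their guarantee for the main effects of an Ising model. Theorems 3 and 4 quantify the corresponding cost in Frobenius norm, for every order and with predictors.

### 4.3 Techniques

Dagan et al. (2021) prove variance lower bounds for Ising models with bounded $\ell_1$ width by conditioning. Our proof of Theorem 1 instead uses the interaction screening weights of Vuffray et al. (2016), in a discrete analogue of the Skorokhod isometry. It also uses Markov's polynomial inequality in the manner of Filmus et al. (2016).

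The working responses are Newton steps, as in debiasing (van de Geer et al., 2014). The basic inequalities for penalized estimators are standard (Negahban et al., 2012). The lower bound combines Assouad's method with the sparse mixtures used for linear functionals by Collier, Comminges and Tsybakov (2017).

## 5 Computation

Problem (4) can be solved by the proximal gradient algorithm of ZMR. Problems (5)–(7) are least squares problems with nonoverlapping group penalties, so the same proximal map applies. Forming $Y_i$ and $G_i$ requires sums over the table of the at most $dN$ responses selected by $\widetilde\gamma$. No search over supports is needed. As with the original estimator, the cost is polynomial in $n$, $p$ and $|\mathbf J|$.

## 6 Statistical properties

The observations are independent copies of $(x,Z)$, with $Z\mid x\sim\mu_{\gamma^\dagger x}$.

**Assumption 1** (Predictors). Almost surely $\max_j\|x_{(j)}\|\le C$, where $C\ge1$. For every unit vector $v$, $\mathbb E\langle v,x\rangle^2\ge\alpha_1>0$ and $\mathbb E\langle v,x\rangle^4\le\alpha_2$.

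These are the predictor conditions in Lemma 3 of ZMR, except that $x$ need not have mean zero.

**Assumption 2** (Sparsity and regularity). At most $s$ groups of $\gamma^\dagger$ are nonzero, and $\gamma^\dagger x$ is almost surely $B$-regular.

Regularity takes the place of the restricted strong convexity assumption. Some condition of this kind is necessary, since the information degenerates as log odds diverge.

Fix a confidence parameter $u\ge1$, and set

$$
\rho=C\sqrt{\frac{m_0+\log|\mathcal G|+u}{n}},\qquad\lambda=\xi\rho .
$$

Here $\xi$ is any fixed number above a threshold depending only on $d$ and $B$.

**Theorem 2** (The group lasso). *Suppose that Assumptions 1 and 2 hold and that $C^2m_0N^{3d-2}s\rho^2\le c$. Let $\kappa$ be the essential infimum of $\lambda_{\min}(\Sigma_{\gamma^\dagger x})$. With probability at least $1-2e^{-u}$,*

$$
\|\widehat\gamma-\gamma^\dagger\|^2\le K\kappa^{-2}s\rho^2\le KN^{2d-2}s\rho^2 .
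$$

Because $|\mathbf J|\ge m_02^{q-d}$, we have $m_0N^{3d-2}\le K|\mathbf J|$. So for fixed $C$, neither the bound nor the sample size condition is worse than that of ZMR, up to constants. Both are exponentially better as $q$ grows. If every cell has conditional probability at least $c/|\mathbf J|$, then $\kappa\ge c$ and the bound becomes $Ks\rho^2$.

Our main upper bound follows. Let $s_k$ be the number of nonzero groups in $\gamma^\dagger_k$.

**Theorem 3** (Two-stage estimation). *Suppose that Assumptions 1 and 2 hold and that $Cm_0N^{3d-2}s\rho\le c$. With probability at least $1-6e^{-u}$,*

$$
\|\check\gamma-\gamma^\dagger\|^2\le K\rho^2\times
\begin{cases}
(\sum_k\sqrt{s_k})^2&\text{for the fit (5)},\\
sN^{(d-1)/2}&\text{for the fit (6)},\\
|\mathcal G|&\text{for the fit (7)}.
\end{cases}
$$

*Since $\sum_k\sqrt{s_k}\le s$, the fit corresponding to the smallest term of (2) has squared error at most $K\mathcal R\rho^2$.*

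**Theorem 4** (Lower bound). *Let the responses be binary, with $t=p$, $d\ge2$, $q\ge2d$, $s\ge2^d$ and $B>0$. Let $x$ consist of an intercept and $p-1$ independent uniform signs, so that Assumption 1 holds with $C=\alpha_1=1$ and $\alpha_2=3$. Suppose that $n\ge s^2N^{2d-2}$. For every estimator $\bar\gamma$ based on $n$ observations, there is a $\gamma^\dagger$ satisfying Assumption 2 such that, with probability at least $1/4$,*

$$
\|\bar\gamma-\gamma^\dagger\|^2\ge c\,\frac{\mathcal R}{n}\log\Big(2+\frac{N^{d-1}}{s^2}\Big).
$$

Taking $u$ constant in Theorem 3 gives the following.

**Corollary 1.** *In the setting of Theorem 4, let $n\ge Ks^2N^{6d-4}\log|\mathcal G|$. The minimax rate in probability lies between $c\mathcal R/n$ and $K\mathcal R\log|\mathcal G|/n$. If $N^{d-1}\ge s^2|\mathcal G|^\epsilon$ for a fixed $\epsilon>0$, it is exactly of order $s^2\log|\mathcal G|/n$.*

When $s\le q$, the rate is, up to the logarithm, $s^{3/2}/n$ for $d=2$ and $s^2/n$ for $d\ge3$. The familiar rate $s\log|\mathcal G|/n$ is therefore unattainable in general. Also, $\mathcal R$ reaches its largest order at $s\asymp tq^{(d+1)/2}$, when only a fraction of order $q^{(1-d)/2}$ of the groups are nonzero.

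The gain from the second stage is not merely a consequence of a loose bound in Theorem 2.

**Proposition 1.** *Let the responses be binary, with $x=1$, $d\ge2$ and $q\ge2d$. Fix $q$, $u$ and $\xi$. For some $s\asymp q^{d-1}$ and all sufficiently large $n$, there is a $\gamma^\dagger$ satisfying Assumption 2 such that $\|\widehat\gamma-\gamma^\dagger\|^2\ge cs^2\lambda^2$ with probability at least $1-2e^{-u}$. Here $c$ depends only on $d$ and $B$.*

In the same setting, the fit (6) has squared error at most $Ks^{3/2}\rho^2$. All proofs are in the Supplementary Material.

## 7 Discussion

For fixed $d$, the statistical difficulty of association structure learning is governed by (2) rather than by the number of cells. Two sets of questions remain.

### 7.1 Sharper and adaptive bounds

Outside the last case of Corollary 1, a logarithmic gap remains. We do not claim optimal dependence on the group sizes, or optimal sample size thresholds. The threshold in Theorem 3 is larger than that in Theorem 2, and the second stage uses a known upper bound $s$.

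### 7.2 Other models and algorithms

We have not treated growing $d$ or Poisson sampling. It would also be useful to attain (2) in time polynomial in $q$, perhaps by building working responses from conditional likelihoods.

## Supplementary Material

### S1 Proofs for Section 2

**Proof of Theorem 1.** We first treat signs. Let $\mu\propto e^h$ on $\{\pm1\}^q$, where $h$ is multilinear of degree at most $d$ and changes by at most $B$ when one sign is flipped. Write $\partial_l$ for differentiation of a multilinear polynomial. Then $|\partial_lh|\le B/2$.

*Step 1: second derivatives of $h$.* Fix a point $\sigma$, an index $l$ and a set $I\subseteq[q]$. The polynomial $y\mapsto\partial_lh(y\sigma_I,\sigma_{I^c})$ has degree at most $d$ and is bounded by $B/2$ on $[-1,1]$. Markov's inequality states that $\|P'\|_\infty\le d^2\|P\|_\infty$ on this interval for polynomials $P$ of degree at most $d$. Evaluating at $y=1$ gives

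$$
\Big|\sum_{j\in I}\sigma_j\partial_j\partial_lh(\sigma)\Big|\le d^2B/2 .
$$

Applying this to the positive and the negative terms separately yields

$$
\sum_j|\partial_j\partial_lh(\sigma)|\le d^2B .\tag{8}
$$

*Step 2: first derivatives of a polynomial.* Put $\mathcal D(F)=\sum_l\mathbb E_\mu(\partial_lF)^2$. We show by induction on $r\le d$ that $\mathcal D(F)\le K_r\operatorname{Var}_\mu F$ whenever $\deg F\le r$. The case $r=0$ is trivial.

Let $\chi_l=\sigma_le^{-\sigma_l\partial_lh}$ and $W=\sum_l\chi_l\,\partial_lF$. For any function $g$,

$$
\mathbb E_\mu(\chi_lg\mid\sigma_{-l})=\partial_lg/\cosh(\partial_lh).
$$

Hence $\mathbb E_\mu W=0$ and $\mathbb E_\mu(WF)\ge e^{-B/2}\mathcal D(F)$. By Cauchy–Schwarz,

$$
\mathcal D(F)^2\le e^B\operatorname{Var}_\mu(F)\,\mathbb E_\mu W^2 .\tag{9}
$$

The diagonal terms of $\mathbb E_\mu W^2$ sum to at most $e^B\mathcal D(F)$. For $j\ne l$, condition on all other coordinates and write

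$$
h=h_0+h_1\sigma_l+h_2\sigma_j+w\sigma_l\sigma_j,\qquad\partial_lF=y+v\sigma_j,\qquad\partial_jF=y'+v\sigma_l .
$$

Here $w=\partial_j\partial_lh$, $|w|\le B/2$ and $v=\partial_j\partial_lF$. Since $\chi_l\chi_je^h=\sigma_l\sigma_je^{h_0-w\sigma_l\sigma_j}$,

$$
\sum_{\sigma_l,\sigma_j}\chi_l\chi_j\,\partial_lF\,\partial_jF\,e^h=4e^{h_0}(v^2\cosh w-yy'\sinh w).
$$

Jensen's inequality gives $\sum_{\sigma_l,\sigma_j}e^h\ge4e^{h_0}$. The conditional cross term is therefore at most $e^{B/2}(v^2+|w||yy'|)$. For every value of $(\sigma_l,\sigma_j)$,

$$
|yy'|\le(\partial_lF)^2+(\partial_jF)^2+2v^2 .
$$

Summing over pairs, and using (8) and then the induction hypothesis, we get

$$
\mathbb E_\mu W^2\le K\Big\{\mathcal D(F)+\sum_l\mathcal D(\partial_lF)\Big\}\le K(1+K_{r-1})\mathcal D(F).
$$

With (9), this completes the induction. Applying the result successively to the derivatives $\partial_TF$, where $\partial_T=\prod_{l\in T}\partial_l$, gives

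$$
\sum_{T\in\mathcal K}\mathbb E_\mu(\partial_TF)^2\le K\operatorname{Var}_\mu F\qquad(\deg F\le d).\tag{10}
$$

*Step 3: general categories.* Independently draw $Z\sim\mu_b$, a uniform cell $Z'$, and uniform signs $\sigma$. Define a pair of cells $\Pi=(\Pi^+,\Pi^-)$ by $\Pi_l^{\sigma_l}=Z_l$ and $\Pi_l^{-\sigma_l}=Z'_l$. Write $\Pi^\sigma=(\Pi_l^{\sigma_l})_l$, which equals $Z$.

Given $\Pi$, the law of $\sigma$ is proportional to $\exp f_b(\Pi^\sigma)$, and so it has the form treated above. Thus (10) applies conditionally to $F(\sigma)=f_a(\Pi^\sigma)$. Moreover,

$$
2^{|T|}\Big(\prod_{l\in T}\sigma_l\Big)\partial_TF(\sigma)=\sum_{I\subseteq T}(-1)^{|I|}f_a(Z'_I,Z_{I^c}).
$$

Averaging over $Z'_l$ removes exactly the effects that contain $l$. The conditional expectation of the right side given $Z$ is therefore $D_Tf_a(Z)$. By Jensen's inequality and (10),

$$
\sum_T\mathbb E_{\mu_b}(D_Tf_a)^2\le K\,\mathbb E\operatorname{Var}(F\mid\Pi)\le K\operatorname{Var}_{\mu_b}(f_a).\qquad\square
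$$

**Proof of Lemma 1.** Regularity gives $e^{-dB}\le\nu_k/\mu_b\le e^{dB}$, and $\phi_k$ has orthonormal coordinates under $\nu_k$. This proves the first claim of part 1. Bessel's inequality also gives

$$
\|\mathbb E_{\nu_k}(\phi_kg)\|^2\le\mathbb E_{\nu_k}g^2\le e^{dB}\mathbb E_{\mu_b}g^2 .\tag{11}
$$

Taking $g=\langle a_U,\phi_U\rangle$ bounds $M_{k,U}$, and clearly $M_{k,k}=I$.

If $l\in k\setminus U$ or $l\in U\setminus(k\cup V)$, then under $\nu_k$ the coordinate $Z_l$ is uniform and independent of the others. Exactly one of $\phi_k$ and $\phi_U$ involves it, so $M_{k,U}=0$.

Part 2 follows from $\sum_r(-1)^r\binom{|U\setminus k|}{r}=\mathbf 1(U=k)$.

For part 3, part 1 shows that

$$
A_{k,r}a=\sum_{k\subseteq T\subseteq k\cup V,\ |T\setminus k|=r}\mathbb E_{\nu_k}(\phi_kD_Tf_a).
$$

The sum has at most $(dN)^r$ terms, and each $T$ contains at most $2^d$ sets $k$. Cauchy–Schwarz and (11) give

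$$
\sum_{k,r}N^{-r}\|A_{k,r}a\|^2\le(2d)^de^{dB}\sum_T\mathbb E_{\mu_b}(D_Tf_a)^2 .
$$

Theorem 1 bounds the right side. Finally, part 2 gives $\|a_k\|^2\le dN^{d-|k|}\sum_rN^{-r}\|A_{k,r}a\|^2$. $\square$

### S2 Two probabilistic lemmas

**Lemma S1.** *Let $(\zeta_i,x_i)$ be independent copies of $(\zeta,x)$, where $\zeta$ has dimension at most $m_0$. Suppose that $\|\zeta\|\le K_1/\rho$ and $\mathbb E(\zeta\zeta^\top\mid x)\preceq K_1^2I$. For each $j$, with probability at least $1-e^{-u}/|\mathcal G|$,*

$$
\Big\|\frac1n\sum_i\zeta_ix_{i(j)}^\top-\mathbb E\,\zeta x_{(j)}^\top\Big\|\le8K_1\rho .
$$

*Proof.* We use the following consequence of the inequality of Bousquet (2002). Let $\overline W$ be the average of $n$ independent, identically distributed centered vectors with norm at most $b$ and variance at most $\sigma^2$ in every unit direction. With probability at least $1-e^{-L}$,

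$$
\|\overline W\|\le2\mathbb E\|\overline W\|+\sigma\sqrt{2L/n}+2bL/n .
$$

In our case $\sigma=K_1C$, $b=2K_1C/\rho$ and $\mathbb E\|\overline W\|\le K_1C\sqrt{m_0/n}$. Take $L=\log|\mathcal G|+u$. $\square$

Write $\|\Delta\|_n^2=n^{-1}\sum_i\|\Delta x_i\|^2$.

**Lemma S2.** *If $\rho\le c$, then with probability at least $1-e^{-u}$, every matrix $\Delta$ of the same shape as $\gamma$ satisfies*

$$
\|\Delta\|\le\frac Kn\sum_i\min(\|\Delta x_i\|,\|\Delta\|)+K\rho\,\Omega(\Delta)\le K\|\Delta\|_n+K\rho\,\Omega(\Delta).\tag{12}
$$

*Proof.* By homogeneity take $\|\Delta\|=1$. Assumption 1 and Minkowski's inequality give $\mathbb E\|\Delta x\|^2\ge\alpha_1$ and $\mathbb E\|\Delta x\|^4\le\alpha_2$. By the Paley–Zygmund inequality, $\mathbb E\min(\|\Delta x\|,1)\ge3c_1$ for some $c_1>0$.

Let $X$ be the supremum of this expectation minus its empirical version, over unit $\Delta$ with $\Omega(\Delta)\le c_2/\rho$. We use the vector contraction inequality of Maurer (2016): for a 1-Lipschitz function $g$, independent signs $\varepsilon_i$ and vectors $\boldsymbol\varepsilon_i$ of independent signs,

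$$
\mathbb E\sup_\Delta\sum_i\varepsilon_ig(\Delta x_i)\le\sqrt2\,\mathbb E\sup_\Delta\sum_i\langle\boldsymbol\varepsilon_i,\Delta x_i\rangle .
$$

Together with symmetrization, it gives

$$
\mathbb EX\le\frac{2\sqrt2\,c_2}{\rho}\,\mathbb E\max_{k,j}\Big\|\frac1n\sum_i\boldsymbol\varepsilon_{i,k}x_{i(j)}^\top\Big\| .
$$

Given the predictors, each norm has mean at most $C\sqrt{m_0/n}$ and is a convex, $C/\sqrt n$-Lipschitz function of the signs. It therefore exceeds its mean by $y$ with probability at most $e^{-ny^2/(8C^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). The expected maximum is thus at most $K\rho$, and $\mathbb EX\le c_1$ for small $c_2$.

By bounded differences, $X\le2c_1$ with probability at least $1-e^{-2nc_1^2}\ge1-e^{-u}$. This proves (12) when $\Omega(\Delta)\le c_2/\rho$. Otherwise the term $K\rho\,\Omega(\Delta)$ alone suffices. $\square$

We also use two elementary facts. First, for any $\Delta$,

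$$
\operatorname{osc}f_{\Delta x}\le2\sqrt{m_0}\sum_k\|\Delta_kx\|\le2C\sqrt{m_0}\,\Omega(\Delta).\tag{13}
$$

Second, if $\gamma$ has at most $s'$ nonzero groups, then

$$
\Omega(\gamma)-\Omega(\gamma+\Delta)\le2\sqrt{s'}\|\Delta\|-\Omega(\Delta).\tag{14}
$$

### S3 Proof of Theorem 2

At most $dN$ responses occur in $\gamma^\dagger$, so Lemma 1 gives $\kappa\ge cN^{1-d}$.

Apply Lemma S1 to $\zeta=\phi_k(Z)-\mathbb E\{\phi_k(Z)\mid x\}$. Its conditions hold by Lemma 1 and $m_0\rho^2\le1$. With probability at least $1-2e^{-u}$, we then have both (12) and

$$
\max_{k,j}\|\nabla_{k,j}\mathcal L_n(\gamma^\dagger)\|\le\lambda/2 .\tag{15}
$$

Let $r=K_2\sqrt s\rho/\kappa$, and suppose that $\|\widehat\gamma-\gamma^\dagger\|>r$. By convexity, there is a $\Delta$ with $\|\Delta\|=r$ such that the objective at $\gamma^\dagger+\Delta$ is no larger than at $\gamma^\dagger$. Put

$$
\mathcal E=\mathcal L_n(\gamma^\dagger+\Delta)-\mathcal L_n(\gamma^\dagger)-\langle\nabla\mathcal L_n(\gamma^\dagger),\Delta\rangle\ge0 .
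$$

By (14) and (15),

$$
\mathcal E+\tfrac\lambda2\Omega(\Delta)\le2\lambda\sqrt s\,r .\tag{16}
$$

In particular, $\Omega(\Delta)\le4\sqrt s\,r$.

Let $o_i=\operatorname{osc}f_{\Delta x_i}$. The sample size condition ensures that $8C\sqrt{m_0}N^{d/2}r\le1$. If $N=s$, the second bound in (13) gives $o_i\le1$. If $N=q$, the first bound and $|\mathcal K|\le q^d$ give $o_i\le\|\Delta x_i\|/r$. In both cases,

$$
\frac{\|\Delta x_i\|^2}{1+o_i}\ge\frac12\min(\|\Delta x_i\|,r)^2 .
$$

For $y\in[0,1]$, the law $\mu_{(\gamma^\dagger+y\Delta)x_i}$ has density at least $e^{-yo_i}$ with respect to $\mu_{\gamma^\dagger x_i}$. Under it, $f_{\Delta x_i}$ therefore has variance at least $e^{-yo_i}\kappa\|\Delta x_i\|^2$. Taylor's formula gives

$$
\mathcal E\ge\frac\kappa n\sum_i\|\Delta x_i\|^2\int_0^1(1-y)e^{-yo_i}\,dy\ge\frac{c\kappa}n\sum_i\min(\|\Delta x_i\|,r)^2\ge c\kappa r^2 .
$$

The last step uses (12), Jensen's inequality and the smallness of $\rho\sqrt s$. The final constant does not depend on $K_2$, so this contradicts (16) when $K_2$ is large. $\square$

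### S4 Proof of Theorem 3

The hypothesis implies that of Theorem 2. Condition on a first half for which the conclusion of that theorem holds, and put $\delta=\gamma^\dagger-\widetilde\gamma$. Among matrices with at most $s$ nonzero groups, $\widetilde\gamma$ is nearest to $\widehat\gamma$. Hence

$$
\|\delta\|\le2\|\widehat\gamma-\gamma^\dagger\|\le KN^{d-1}\sqrt s\rho .
$$

The matrix $\delta$ has at most $2s$ nonzero groups, which lie in at most $(2dN)^d$ effects. Let $o(x)=\operatorname{osc}f_{\delta x}$. By (13) and the sample size condition,

$$
o(x)\le KC\sqrt{m_0}N^{d-1}s\rho\le1,\qquad C\,\mathbb E\,o(x)^2\le KCm_0N^{3d-2}s\rho^2\le\rho .\tag{17}
$$

So $\widetilde\gamma x$ is $(B+1)$-regular. Lemma 1 applies to it, with $V$ the set of responses occurring in $\widetilde\gamma$. Abbreviate $\widetilde\mu=\mu_{\widetilde\gamma x}$ and $\Sigma=\Sigma_{\widetilde\gamma x}$. The residuals $e_i=Y_i-\gamma^\dagger x_i$ are independent copies of

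$$
e=\Sigma^{-1}\{\phi(Z)-\mathbb E_{\widetilde\mu}\phi\}-\delta x .
$$

**Lemma S3.** *Fix $k\in\mathcal K$, and let $Q(x)$ have at most $m_0$ rows. Suppose that $Q(x)a$ involves only blocks $a_U$ with $U\subseteq k\cup V$, and that $\|Q(x)a\|^2\le a^\top\Sigma a$ for all $a$. With probability at least $1-e^{-u}/|\mathcal K|$,*

$$
\max_j\Big\|\frac1n\sum_iQ(x_i)e_ix_{i(j)}^\top\Big\|\le K\rho ,
$$

*where $K$ depends only on $d$ and $B$.*

*Proof.* Fix $x$ and a unit vector $v$. Define

$$
w=\Sigma^{-1}Q^\top v,\qquad g=f_w-\mathbb E_{\widetilde\mu}f_w,\qquad F=f_{\delta x}-\mathbb E_{\widetilde\mu}f_{\delta x}.
$$

Then $\langle v,Qe\rangle=g(Z)-\mathbb E_{\widetilde\mu}(gF)$. Also $\mathbb E_{\widetilde\mu}g^2=w^\top\Sigma w\le1$ and $|F|\le o(x)\le1$.

Under $\widetilde\mu$, the responses outside $V$ are uniform and independent of all others. So $\Sigma$ has no entries linking an effect contained in $k\cup V$ to an effect not contained in it. It follows that $w$ has at most $(2dN)^d$ nonzero blocks. Lemma 1 gives $\|w\|^2\le KN^{d-1}$, and hence $|g|\le K\sqrt{m_0}N^{d-1/2}\le K/\rho$.

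The true conditional law of $Z$ has density $\Lambda=\exp(F)/\mathbb E_{\widetilde\mu}\exp(F)$ with respect to $\widetilde\mu$. We have $1\le\mathbb E_{\widetilde\mu}\exp(F)\le1+o(x)^2$, so $\Lambda\le3$ and $|\Lambda-1-F|\le4o(x)^2$. Consequently,

$$
\mathbb E(\langle v,Qe\rangle^2\mid x)\le8,\qquad|\mathbb E(\langle v,Qe\rangle\mid x)|=|\mathbb E_{\widetilde\mu}\{g(\Lambda-1-F)\}|\le4o(x)^2 .
$$

By (17), $\|\mathbb E(Qe\,x_{(j)}^\top)\|\le4\rho$. Lemma S1 and a union bound over $j$ finish the proof. $\square$

We apply the lemma to three maps for each effect. By Lemma 1, its conditions hold, up to a constant factor, for

$$
a\mapsto A_{k,0}a\qquad\text{and}\qquad a\mapsto N^{(|k|-d)/2}a_k .
$$

The third map is $a\mapsto(Ga)_U/w_U$, where $G$ is defined at $x$ as $G_i$ is at $x_i$. Here

$$
(Ga)_U=\sum_{k\subseteq U}\ \sum_{r\le|U\setminus k|}\binom{|U\setminus k|}{r}M_{k,U}^\top A_{k,r}a+\frac{w_U^2}{\tau}a_U .
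$$

This involves only effects contained in $U\cup V$. In the double sum $r\le|U|-1$, so $N^{r/2}\le w_U$. Also $N^{(d-|U|)/2}=\tau/w_U$. Lemma 1 therefore gives $\|(Ga)_U\|\le Kw_U(a^\top\Sigma a)^{1/2}$, as required.

Thus, with conditional probability at least $1-4e^{-u}$, inequality (12) holds on the second half, and for all $(k,j)$,

$$
\Big\|\frac1n\sum_i\zeta_ix_{i(j)}^\top\Big\|\le\frac\lambda2\quad\text{for }\ \zeta_i=A^i_{k,0}e_i,\quad N^{(|k|-d)/2}e_{i,k},\quad(G_ie_i)_k/w_k .\tag{18}
$$

The rest of the proof is deterministic. For each fit, write $\Delta=\check\gamma-\gamma^\dagger$.

*Top-down fit.* The response in (5) equals

$$
\gamma^\dagger_kx_i+A^i_{k,0}e_i-\sum_{U\supsetneq k}M^i_{k,U}\Delta_Ux_i .
$$

The last sum has empirical $L^2$ norm $h_k\le K\sum_{U\supsetneq k}\|\Delta_U\|_n$. Comparing the objective with its value at $\gamma_k^\dagger$, and using (14) and (18), gives

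$$
\tfrac12\|\Delta_k\|_n^2+\tfrac\lambda2\Omega(\Delta_k)\le h_k\|\Delta_k\|_n+2\lambda\sqrt{s_k}\|\Delta_k\| .
$$

Apply (12) to $\Delta_k$, padded with zeros. Since $\rho\sqrt s$ is small,

$$
\tfrac12\|\Delta_k\|_n^2+\tfrac\lambda4\Omega(\Delta_k)\le\eta_k\|\Delta_k\|_n,\qquad\eta_k=h_k+K\lambda\sqrt{s_k}.
$$

Hence $\|\Delta_k\|_n\le2\eta_k$ and $\Omega(\Delta_k)\le8\eta_k^2/\lambda$. A second use of (12) gives

$$
\|\Delta_k\|\le K\eta_k(1+\rho\eta_k/\lambda).\tag{19}
$$

Each $U$ has at most $2^d$ subsets, so

$$
\sum_{|k|=r}\eta_k\le K\sum_{|U|>r}\eta_U+K\lambda\sum_{|k|=r}\sqrt{s_k}.
$$

Downward induction on $r$ yields $\sum_k\eta_k\le K\lambda\sum_k\sqrt{s_k}$. In particular, $\rho\eta_k/\lambda\le K\rho s\le K$. Summing (19) gives $\|\Delta\|\le K\lambda\sum_k\sqrt{s_k}$.

*Weighted fit.* Let $\Delta^w$ have row blocks $w_k\Delta_k$, and put $\mathcal Q=n^{-1}\sum_i(\Delta x_i)^\top G_i\Delta x_i$. By (14) and (18),

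$$
\tfrac12\mathcal Q+\tfrac\lambda2\Omega(\Delta^w)\le2\lambda\sqrt s\|\Delta^w\| .
$$

Thus $\Omega(\Delta^w)\le4\sqrt s\|\Delta^w\|$. Then (12) and the definition of $G_i$ give $\|\Delta^w\|\le K\|\Delta^w\|_n\le K\sqrt{\tau\mathcal Q}$. Substituting back, we obtain

$$
\mathcal Q\le K\lambda^2s\tau,\qquad\Omega(\Delta)\le\Omega(\Delta^w)\le K\lambda s\tau .
$$

Part 2 of Lemma 1 gives $\|\Delta\|_n^2\le d\,\mathcal Q$. By (12) and $\rho\sqrt{s\tau}\le1$,

$$
\|\Delta\|\le K\lambda\sqrt{s\tau}+K\rho\lambda s\tau\le K\lambda\sqrt{s\tau}.
$$

*Separate fit.* Repeat the derivation of (19) with $h_k=0$, and with $\lambda N^{(d-|k|)/2}$ in place of $\lambda$. This gives $\|\Delta_k\|^2\le K\lambda^2N^{d-|k|}s_k$. Finally,

$$
\sum_kN^{d-|k|}s_k\le t\sum_{r=1}^d\binom qrq^{d-r}\le dtq^d\le K|\mathcal G| .\qquad\square
$$

### S5 Proofs of the lower bounds

Code the responses as $\pm1$, so that $\phi_k(z)=\prod_{l\in k}z_l$. Put $h=B/4$ and

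$$
\psi_T(z)=\prod_{l\in T}(z_l\cosh h-\sinh h).
$$

When the coordinates are independent with mean $\tanh h$, the $\psi_T$ are orthonormal. Also $|\psi_T|\le e^{h|T|}$, and the constant term of $\psi_T$ is $(-\sinh h)^{|T|}$.

**Proof of Theorem 4.** *Step 1: the prior.* Set

$$
N_0=\lfloor N/2\rfloor,\quad M=\binom{N_0}{d-1},\quad s'=\lfloor2^{-d}s\rfloor,\quad r=\min(s',\lfloor\sqrt M\rfloor),\quad R=\min\{\lfloor s'/r\rfloor,\ p(q-N_0)\}.
$$

Then $cN^{d-1}\le M\le N^{d-1}$. Let $\ell=\log(1+M/r^2)$ and $\epsilon^2=c_0\ell/n$, where $c_0\in(0,1)$ is a small constant.

Choose $R$ distinct pairs $(l_v,j_v)$ with $N_0<l_v\le q$ and $j_v\in[p]$. From the subsets of $[N_0]$ of size $d-1$, form $r$ disjoint families, each of size $M'=\lfloor M/r\rfloor\ge M/(2r)$. Independently for each $v\in[R]$, let $\mathcal T_v$ contain one independent uniform choice from each family, and let $\omega_v$ be uniform on $\{0,1\}$. Define $\gamma$ by

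$$
f_{\gamma x}(z)=h\sum_{l\le N_0}z_l+\sum_v\omega_vF_{v,\mathcal T_v}(x,z),\qquad F_{v,\mathcal T}=\epsilon\,x_{j_v}z_{l_v}\sum_{T\in\mathcal T}\psi_T(z).
$$

At most $N_0+2^{d-1}Rr\le s$ groups are nonzero. Each $|F_{v,\mathcal T}|$ is at most $\zeta=r\epsilon e^{dh}$, and the whole perturbation is at most $\eta=s\epsilon e^{dh}$ in absolute value. Since $n\ge s^2M^2$ and $\ell\le M$,

$$
\zeta\le\eta\le e^{dh}\sqrt{c_0\ell}/M\le e^{dh}\sqrt{c_0}.
$$

For small $c_0$ we have $\eta\le\min(1,B/4)$, and Assumption 2 holds.

*Step 2: no $\omega_v$ can be tested.* Fix $v$, and condition on $(\omega_{v'},\mathcal T_{v'})$ for all $v'\ne v$. Let $P_0$ be the law of one observation when $\omega_v=0$, and let $P_*$ be its law with all perturbations removed. The conditional density of $P_0$ with respect to $P_*$ is $1+O(\eta)$. Here and below, implied constants depend only on $d$ and $B$.

Write $F_{\mathcal T}=F_{v,\mathcal T}$. Since $\mathbb E_*(F_{\mathcal T}\mid x)=0$, we have $\mathbb E_0(F_{\mathcal T}\mid x)=O(\eta\zeta)$. The likelihood ratio therefore satisfies

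$$
\Lambda_{\mathcal T}=\frac{e^{F_{\mathcal T}}}{\mathbb E_0(e^{F_{\mathcal T}}\mid x)}=1+F_{\mathcal T}+O(\eta\zeta).
$$

Orthonormality under $P_*$ now gives

$$
\mathbb E_0\{(\Lambda_{\mathcal T}-1)(\Lambda_{\mathcal T'}-1)\}=\epsilon^2|\mathcal T\cap\mathcal T'|+O(\eta\zeta^2).
$$

The remainder obeys $n\eta\zeta^2\le Kc_0^{3/2}\ell^{3/2}r^2/M\le Kc_0^{3/2}$, because $\log^{3/2}(1+y)\le y$ for $y\ge1$.

Let $\chi^2$ be the chi-squared divergence from $P_0^{\otimes n}$ of the sample law with $\omega_v=1$, mixed over $\mathcal T_v$. With $\mathcal T$ and $\mathcal T'$ independent,

$$
1+\chi^2=\mathbb E\{\mathbb E_0(\Lambda_{\mathcal T}\Lambda_{\mathcal T'})\}^n\le e^{Kc_0^{3/2}}\Big(1+\frac{e^{c_0\ell}-1}{M'}\Big)^r\le e^{Kc_0^{3/2}+2c_0}.
$$

We used that $|\mathcal T\cap\mathcal T'|$ is binomial with parameters $r$ and $1/M'$, and that $e^{c_0\ell}-1\le c_0M/r^2$. For small $c_0$ we have $\chi^2\le1/4$, so the total variation distance is at most $1/4$. Every rule for guessing $\omega_v$ thus errs with probability at least $3/8$.

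*Step 3: the loss.* The coefficient $\gamma_{\{l_v\},j_v}$ equals $\omega_v\epsilon r(-\sinh h)^{d-1}$. Guess $\omega_v$ by rounding the corresponding entry of $\bar\gamma$ to the nearer of its two possible values. The expected fraction of wrong guesses is at least $3/8$, so the fraction is at least $1/8$ with probability at least $1/4$. On this event,

$$
\|\bar\gamma-\gamma\|^2\ge cRr^2\ell/n .
$$

The same probability bound holds for some fixed $\gamma$ in the support of the prior.

If $r=s'$, then $Rr^2\ge cs^2$. Otherwise $r\asymp N^{(d-1)/2}$, and

$$
Rr^2\ge c\min\{sN^{(d-1)/2},\ pqN^{d-1}\}.
$$

The second term is at least $|\mathcal G|$ when $N=q$, and at least the first term when $N=s$. So $Rr^2\ge c\mathcal R$ in every case. Finally, $M/r^2\ge\max(1,M/s^2)$, which gives $\ell\ge c\log(2+N^{d-1}/s^2)$. $\square$

**Proof of Proposition 1.** Define $b$ and $v$ by

$$
f_b=h\sum_{l<q}z_l,\qquad f_v=z_q\sum_{T\subseteq[q-1],\,|T|\le d-1}(-\sinh h)^{|T|}\psi_T .
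$$

For $U\subseteq[q-1]$ with $|U|\le d-1$,

$$
\mathbb E_{\mu_b}\Big(f_v\,z_q\prod_{l\in U}z_l\Big)=\sum_{T\subseteq U}(-\tanh h)^{|T|}(\tanh h)^{|U\setminus T|}=\mathbf 1(U=\emptyset).
$$

Also, $f_v$ is orthogonal to every function that does not involve $z_q$. Hence $v^\top\Sigma_ba=a_{\{q\}}$ for all $a$. Moreover,

$$
\Omega(v)\ge v_{\{q\}}=\sum_T(\sinh h)^{2|T|}\ge cq^{d-1}.
$$

Take $\gamma^\dagger=b+n^{-1/3}\operatorname{sign}(v)$ and $s=q-1+\sum_{r=0}^{d-1}\binom{q-1}r$. Assumption 2 holds for large $n$. On the event used in Section S3, $\Delta=\widehat\gamma-\gamma^\dagger$ is $O(n^{-1/2})$ as $n\to\infty$ with $q$ fixed. So for large $n$, the signs of $\widehat\gamma$ agree with those of $v$ on the support of $v$.

The optimality conditions for (4) then give $\langle v,\nabla\mathcal L_n(\widehat\gamma)\rangle=-\lambda\Omega(v)$. By (15), $|\langle v,\nabla\mathcal L_n(\gamma^\dagger)\rangle|\le\lambda\Omega(v)/2$. The Hessian of $\mathcal L_n$ at $\gamma$ is $\Sigma_\gamma$, which tends to $\Sigma_b$ uniformly on the segment from $\gamma^\dagger$ to $\widehat\gamma$. Therefore

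$$
\tfrac12\lambda\Omega(v)\le|\langle v,\nabla\mathcal L_n(\widehat\gamma)-\nabla\mathcal L_n(\gamma^\dagger)\rangle|=|\Delta_{\{q\}}|+o(\lambda).
$$

For large $n$, this gives $|\Delta_{\{q\}}|\ge cs\lambda$. $\square$
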